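\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\So}{\mathcal{S}_\circ}
\newcommand{\Rs}{\mathcal{R}_\sigma}
\newcommand{\dw}{\underline{dw}}
\newcommand{\ex}{\mathrm{ex}}

\title{\textbf{Optimal Linear Inversion for Infinite-Width Neural Networks with Asymmetric Activations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
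\maketitle

\begin{abstract}
A shallow neural network of infinite width is described by a signed measure on its parameters, and the Barron norm of a function is the least total variation of a measure that represents it. Dus proved that a minimizing measure can be chosen linearly in the target when the regularized spectrum of the activation is even. ELU, SELU and Mish do not have this symmetry.

We remove the symmetry assumption and determine how close to the minimum a linear choice can come. For every activation whose spectrum is smooth away from the origin and nonzero on a dense set, the optimal constant is independent of the dimension, and no nonlinear choice has a smaller Lipschitz constant. For the unweighted total variation we identify this constant with the value of a one-dimensional convex problem that involves only the phase of the spectrum. It is exactly $2$ for ELU, an explicit number close to $2.48$ for SELU, and infinite for Mish. For the weights $(1+|b|)^p$ we prove two-sided bounds and reconstruct decaying targets with no polynomial remainder. These bounds reduce to the isometry of Dus in the symmetric case. For ELU we show that the weighted constant lies between $2$ and $2+O(1/p)$.
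\end{abstract}

\section{Introduction}
Since the work of Barron \cite{barron}, the complexity of a function as a shallow neural network has been measured by the total mass of the output weights. At infinite width these weights form a signed measure $\mu$ on $\Sph\times\R$, and the network is
\begin{equation}\label{eq:synthesis}
\Rs^*\mu(x)=\int_{\Sph\times\R}\sigma(\langle w,x\rangle-b)\,d\mu(w,b).
\end{equation}
The Barron norm of $f$ is the least total variation, possibly weighted, of a measure representing $f$; see \cite{bach,emw} for the usual variants. The operator $\Rs^*$ has a large kernel, so evaluating this norm is an optimization problem. One would like to replace it by a linear formula for $\mu$.

Ridgelet analysis supplies many linear formulas \cite{candes,sonodamurata}. If the weights are measured in a Hilbert norm, the minimal solution is automatically linear, and it is described by Sonoda, Ishikawa and Ikeda \cite{ghosts}. The recent formulas of Sonoda et al.\ \cite{sonoda26} apply to very general activations, but their total variation is estimated through the smoothness of the spectrum of the target, and not through its Barron norm. Formulas giving the norm itself are known for ReLU \cite{savarese,ongie}, for its powers \cite{parhi,bartolucci}, and for the even or odd activations that Unser associates with isotropic operators \cite{unser}. Polynomial terms are treated separately in these works. A linear right inverse of norm at most $1+\sqrt{4d+1}$, for a Barron space that retains the affine part, appears in \cite{freeman}.

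The closest result to ours is due to Dus \cite[Theorem 6.3]{dus}. Let $\sigma$ be continuous with growth order $k_\sigma$, and assume that $\widehat g(\rho)=(i\rho)^\alpha\widehat\sigma(\rho)$ is smooth, has no zeros and decays at most polynomially. If $\widehat g$ is \emph{even} and $p\ge k_\sigma+\alpha+2$, then $\Rs^*$ has a linear isometric right inverse on a Barron space of decaying functions, for the total variation with weight $(1+|b|)^p$. The reconstruction is exact, with no quotient by polynomials.

All these isometries rest on one fact: the neurons with parameters $(w,b)$ and $(-w,-b)$ agree up to a sign and a polynomial. This fails for ELU \cite{elu}, SELU \cite{selu} and Mish \cite{mish}, and \cite[Remark 6.4]{dus} leaves asymmetric activations to the variational problem. We ask whether a linear formula can still produce weights within a constant factor of the minimum, and what the best factor is.

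\paragraph{Contributions.}
Write $s$ for the restriction of $\widehat\sigma$ to $\R\setminus\{0\}$, $\|\cdot\|_p$ for the total variation with weight $(1+|b|)^p$, and $\check a$ for the reflection of a measure $a$. The answer is governed by
\begin{equation}\label{eq:lambda}
\lambda_p(\sigma)=\inf\Big\{\|a\|_p+\|c\|_p \;:\; a+\check a=\delta_0,\quad s\,\widehat c=\overline s\,\widehat a\ \text{ on }\R\setminus\{0\}\Big\},
\end{equation}
where $a$ and $c$ are finite real measures on $\R$ and $\inf\emptyset=\infty$.
\begin{enumerate}
\item \textbf{The Optimal Linear Operator without Parity:} Let $\Lambda_p$ be the least Lipschitz constant of a map assigning a representing measure to each Barron function, taken modulo polynomials. Theorem \ref{th:main} shows that $\Lambda_p$ does not depend on $d$, that it is attained by a linear map when finite, and that
\[
\lambda_0(\sigma)\le\Lambda_p\le\lambda_p(\sigma).
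\]
In particular $\Lambda_0=\lambda_0(\sigma)$, and a minimizer of \eqref{eq:lambda} gives an optimal operator as a frequency filter.

\item \textbf{Exact Representation of Decaying Targets:} The same two bounds hold for exact right inverses on the space of \cite{dus}, for all $d\ge1$ and $p\ge k_\sigma$. We allow $\widehat g$ to decay arbitrarily fast and to have zeros away from the origin. If $\widehat g$ is even, both bounds equal $1$, so \cite[Theorem 6.3]{dus} is a special case.

\item \textbf{Sharp Constants and Obstructions:} We solve \eqref{eq:lambda} with $p=0$ for the standard asymmetric activations.
\begin{itemize}
\item \textit{The ELU family.} Theorem \ref{th:elu} gives $\Lambda_0$ in closed form for every value of the parameter. It equals $2$ for the usual ELU.
\item \textit{Mish and fractional powers of ReLU.} No bounded linear right inverse exists, for any $p$ or $d$. This also happens for an activation satisfying every hypothesis of \cite{dus} except parity (Corollary \ref{cor:mish}).
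\item \textit{Polynomial weights.} For the usual ELU and $p\ge2$, an operator that is not a convolution gives $2\le\Lambda_p\le2+C/p$, with exact reconstruction when $d\ge2$ (Theorem \ref{th:eluweighted}).
\end{itemize}
\end{enumerate}
For $p>0$ we obtain bounds on $\Lambda_p$, and we do not have a closed formula in general.

The lower bound adapts two classical devices. Averaging a projection over translations goes back to Rudin \cite{rudin} and Rosenthal \cite{rosenthal}; see also \cite{alspach}. Linearizing a Lipschitz map with an invariant mean goes back to Lindenstrauss and Pe\l czy\'nski; see \cite[Chapter 7]{bl}. Rewriting one activation as a superposition of another, as the measure $c$ does here, is used by Heeringa et al.\ \cite{heeringa} to prove embeddings between Barron spaces.

\paragraph{Organization of the Paper.}
Section \ref{sec:spectral} describes the measures that represent a given target. Section \ref{sec:fiber} reduces the problem to one dimension. Section \ref{sec:filters} constructs the linear operators, and Section \ref{sec:main} proves the lower bound and the main theorem. Section \ref{sec:examples} evaluates the constants. Appendix \ref{sec:appendix} contains three standard tools.

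\subsection{Notations and Conventions}
Let $d\ge1$ and $X=\Sph\times\R$, and let $\dw$ be the uniform probability measure on $\Sph$. Our Fourier transform is $\widehat\phi(\xi)=\int\phi(x)e^{-i\langle\xi,x\rangle}dx$. We write $\So(\R^n)$ for the real Schwartz functions with $\widehat\phi\in C_c^\infty(\R^n\setminus\{0\})$, and we extend pairings to complex test functions by linearity. A tempered distribution vanishes on $\So(\R^n)$ exactly when it is a polynomial. We put $\phi_R=R^{-n}\phi(\cdot/R)$.

For $p\ge0$ let $W_p(b)=(1+|b|)^p$. The spaces $\M_p(X)$ and $\M_p(\R)$ consist of the real measures with $\|\mu\|_p=\int W_p(b)\,d|\mu|<\infty$. They are the duals of the corresponding spaces $W_p\,C_0$. Functions are identified with densities, so $\|\psi\|_0$ is the $L^1$ norm. Translations $\tau_t$ and convolutions act on the variable $b$. Since $W_p(b+t)\le W_p(b)W_p(t)$, we have $\|a*\mu\|_p\le\|a\|_p\|\mu\|_p$. Finally, $I\mu$ is the image of $\mu$ under $(w,b)\mapsto(-w,-b)$.

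\section{Spectral Description of the Representing Measures}\label{sec:spectral}

The following assumption is in force throughout the paper.

\begin{hypothesis}[Admissible Activations]\label{hyp:main}
The activation $\sigma:\R\to\R$ is Borel and satisfies $|\sigma(t)|\le C(1+|t|)^{k_\sigma}$ for some $k_\sigma\ge0$. On $\R\setminus\{0\}$ the distribution $\widehat\sigma$ is a smooth function $s$, and the set $\{s\ne0\}$ is dense in $\R$.
\end{hypothesis}

Since $\sigma$ is real, $s(-\rho)=\overline{s(\rho)}$. Where $s\neq0$ we define the \emph{phase} $u=\overline s/s$. For a Schwartz function $\phi$, let $\Rs\phi(w,b)=\int\sigma(\langle w,x\rangle-b)\phi(x)\,dx$. If $\phi\in\So(\R^d)$, the projection-slice theorem gives
\begin{equation}\label{eq:slice}
\Rs\phi(w,b)=\frac1{2\pi}\int_\R s(\rho)\,e^{-i\rho b}\,\widehat\phi(-\rho w)\,d\rho .
\end{equation}
This function is bounded and continuous. Every $\mu\in\M_0(X)$ therefore defines a linear functional $f_\mu(\phi)=\int_X\Rs\phi\,d\mu$ on $\So(\R^d)$. We say that $\mu$ \emph{represents} a tempered distribution $f$ if $f$ agrees with $f_\mu$ on $\So(\R^d)$. For $\mu\in\M_{k_\sigma}(X)$ the integral \eqref{eq:synthesis} converges absolutely, and by Fubini's theorem $\mu$ represents $f$ exactly when $\Rs^*\mu-f$ is a polynomial.

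\begin{definition}[Barron Spaces]
For $p\ge0$, let $\B_p=\{f_\mu:\mu\in\M_p(X)\}$, with norm $\|f\|_{\B_p}=\inf\{\|\mu\|_p:f_\mu=f\}$.

For $p\ge k_\sigma$, let $\B_p^{\ex}$ be the space of $f\in L^1(\R^d;(1+|x|)^pdx)$ such that $f=\Rs^*\mu$ for some $\mu\in\M_p(X)$ whose variation $|\mu|$ has an absolutely continuous angular marginal. Its norm is the infimum of $\|\mu\|_p$ over these measures.
\end{definition}

The space $\B_p^{\ex}$ is the one introduced in \cite[Definition 6.1]{dus}. It embeds in $\B_p$, with $\|f\|_{\B_p}\le\|f\|_{\B_p^{\ex}}$.

\begin{definition}[Selections and Their Optimal Constants]
A \emph{selection} is a map $P:\B_p\to\M_p(X)$ with $f_{Pf}=f$. An \emph{exact selection} is a map $P:\B_p^{\ex}\to\M_p(X)$ with $\Rs^*Pf=f$. Neither is assumed linear. The infima of their Lipschitz constants are denoted by $\Lambda_p(\sigma,d)$ and $\Lambda_p^{\ex}(\sigma,d)$, respectively.
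\end{definition}

For a linear selection, the Lipschitz constant is the worst ratio between the cost of $Pf$ and the minimal cost of $f$.

For $\mu\in\M_0(X)$, let $\widehat\mu(\rho)$ be the complex measure on $\Sph$ given by $\langle\widehat\mu(\rho),A\rangle=\int A(w)e^{-i\rho b}d\mu(w,b)$, and put
\[
G_\mu(\rho)=s(\rho)\,\widehat\mu(\rho)+\overline{s(\rho)}\,\widehat{I\mu}(\rho),\qquad\rho\ne0 .
\]
The next lemma is a form of \cite[Lemma 6.2]{dus} that needs neither parity nor absolute continuity.

\begin{lemma}[Spectral Form of the Synthesis]\label{lem:spectral}
For $\mu\in\M_0(X)$ and $\phi\in\So(\R^d)$,
\begin{equation}\label{eq:pairing}
f_\mu(\phi)=\frac1{2\pi}\int_0^\infty\big\langle G_\mu(\rho),\widehat\phi(-\rho\,\cdot)\big\rangle\,d\rho .
\end{equation}
Moreover, $f_\mu=f_{\mu'}$ if and only if $G_\mu=G_{\mu'}$. If $\mu$ represents $f\in L^1(\R^d)$, then
\begin{equation}\label{eq:L1}
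G_\mu(\rho)=C_d\,|\rho|^{d-1}\widehat f(\rho w)\,\dw,\qquad C_d=\frac{|\Sph|}{(2\pi)^{d-1}}.
\end{equation}
\end{lemma}

\begin{proof}
Integrate \eqref{eq:slice} against $\mu$, and substitute $(\rho,w,b)\mapsto(-\rho,-w,-b)$ in the part where $\rho<0$. This gives \eqref{eq:pairing}.

For $A\in C^\infty(\Sph)$ and $\psi\in C_c^\infty(0,\infty)$ there is a complex test function with
\begin{equation}\label{eq:separated}
\widehat\phi(-\rho w)=A(w)\psi(\rho),\qquad\rho>0 .
\end{equation}
Since $\rho\mapsto\langle G_\mu(\rho),A\rangle$ is continuous, these test functions show that $f_\mu$ determines $G_\mu(\rho)$ for every $\rho>0$. Negative frequencies follow from $G_\mu(-\rho)=\overline{G_\mu(\rho)}$. For $f\in L^1$, write $\langle f,\phi\rangle=(2\pi)^{-d}\int\widehat f(\xi)\widehat\phi(-\xi)\,d\xi$ in polar coordinates and compare with \eqref{eq:pairing} in the same way.
\end{proof}

\section{Reduction to a Pair of Antipodal Fibers}\label{sec:fiber}

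Lemma \ref{lem:spectral} couples the direction $w$ only with $-w$. We therefore consider pairs $\nu=(\nu_1,\nu_2)$ in $\V_p=\M_p(\R)^2$, with norm $\|\nu\|_p=\|\nu_1\|_p+\|\nu_2\|_p$, and we put
\[
\Gamma\nu=s\,\widehat{\nu_1}+\overline s\,\widehat{\nu_2}\qquad\text{on }\R\setminus\{0\}.
\]
For $\zeta\in C_c^\infty(\R\setminus\{0\})$ we have
\begin{equation}\label{eq:weak}
\int\zeta\,\Gamma\nu\,d\rho=\int\widehat{\zeta s}\,d\nu_1+\int\widehat{\zeta\overline s}\,d\nu_2 .
\end{equation}
Thus prescribing $\Gamma\nu$ amounts to prescribing the integrals of $\nu$ against a family of Schwartz functions. Such conditions are preserved by weak-$*$ limits and by means.

\begin{definition}[Fiber Rules]
A \emph{rule} on a linear subspace $V\subset\V_p$ is a map $T:V\to\V_p$ such that $\Gamma T\nu=\Gamma\nu$ and $T\nu$ depends only on $\Gamma\nu$.
\end{definition}

\begin{lemma}[Linearization]\label{lem:linear}
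If there is an $L$-Lipschitz rule on $V$, then there is a linear rule on $V$ of norm at most $L$.
\end{lemma}

\begin{proof}
Let $T$ be the given rule and let $\mathfrak m$ be an invariant mean on the additive group $V$ (Theorem \ref{th:mean}). Define, in the weak-$*$ sense,
\[
T'\nu=\mathfrak m_\xi\big[T(\xi+\nu)-T(\xi)\big].
\]
Then $\|T'\nu\|_p\le L\|\nu\|_p$. Inserting $T(\xi+\nu')$ and using invariance gives $T'(\nu+\nu')=T'\nu+T'\nu'$. Hence $T'$ is additive and continuous, and so it is linear. The image of every bracket under $\Gamma$ is $\Gamma\nu$, so $\Gamma T'\nu=\Gamma\nu$ by \eqref{eq:weak}. If $\Gamma\nu=0$, every bracket vanishes and $T'\nu=0$.
\end{proof}

Fix a Borel set $E$ containing an open hemisphere such that $\Sph$ is the disjoint union of $E$ and $-E$. For $\mu\in\M_p(X)$ and a Borel set $B\subset E$, put
\[
\mu_B=\big(\mu(B\times\cdot),\,I\mu(B\times\cdot)\big)\in\V_p .
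\]
These pairs determine $\mu$, and $\sum_i\|\mu_{B_i}\|_p\le\|\mu\|_p$ for disjoint sets $B_i$. The definitions give
\begin{equation}\label{eq:GB}
G_\mu(\rho)(B)=\Gamma\mu_B(\rho),\qquad G_\mu(\rho)(-B)=\overline{\Gamma\mu_B(\rho)} .
\end{equation}

\begin{proposition}[Correspondence between Rules and Selections]\label{prop:fiber}
Let $d\ge1$ and $p\ge0$.
\begin{enumerate}
\item A bounded linear rule $T$ on $\V_p$ induces a linear selection $P$ with $\|P\|\le\|T\|$, characterized by $(Pf_\mu)_B=T\mu_B$. If $f\in L^1(\R^d)$ belongs to $\B_p$, then $|Pf|$ has an absolutely continuous angular marginal.
\item An $L$-Lipschitz selection gives an $L$-Lipschitz rule on $\V_p$.
\item For $p\ge k_\sigma$, an $L$-Lipschitz exact selection gives an $L$-Lipschitz rule on $\So(\R)^2\subset\V_p$.
\end{enumerate}
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1: From rules to selections.}
Let $\mu\in\M_p(X)$. For $B\subset E$, let $\mathbf m(B)$ be the first component of $T\mu_B$, and let $\mathbf m(-B)$ be the reflection of the second. This defines a countably additive $\M_p(\R)$-valued measure on $\Sph$. Every finite partition of the sphere has a refinement consisting of sets $\pm B_i$ with $B_i\subset E$, so the variation of $\mathbf m$ is at most $\|T\|\,\|\mu\|_p$. Lemma \ref{lem:vector} gives $\mu'\in\M_p(X)$ with $\mu'_B=T\mu_B$ and $\|\mu'\|_p\le\|T\|\,\|\mu\|_p$.

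By \eqref{eq:GB}, $G_{\mu'}=G_\mu$ and $\mu'$ depends only on $G_\mu$. By Lemma \ref{lem:spectral}, $Pf_\mu=\mu'$ is a well-defined linear selection. Taking the infimum over $\mu$ gives the norm bound. If $f\in L^1$ and $B\subset E$ is a null set, then $\Gamma\mu_B=0$ by \eqref{eq:L1}, so $\mu'_B=0$. This applies to all Borel subsets of $B$, and hence $|\mu'|((B\cup-B)\times\R)=0$.

\medskip\noindent\textbf{Step 2: From selections to rules.}
Choose a smooth $A\ge0$ supported in $E$ with $\int A\,\dw=1$, and put
\[
\iota\nu=(A\,\dw)\otimes\nu_1+I\big((A\,\dw)\otimes\nu_2\big).
\]
Then $\|\iota\nu\|_p=\|\nu\|_p$ and $(\iota\nu)_B=\big(\int_BA\,\dw\big)\nu$. By \eqref{eq:GB}, $f_{\iota\nu}$ depends only on $\Gamma\nu$. If $P$ is an $L$-Lipschitz selection, then $T\nu=(Pf_{\iota\nu})_E$ is $L$-Lipschitz, depends only on $\Gamma\nu$, and satisfies $\Gamma T\nu=G_{\iota\nu}(\cdot)(E)=\Gamma\nu$.

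\medskip\noindent\textbf{Step 3: Exact selections.}
Let $\psi\in\So(\R)^2$. The first summand of $\iota\psi$ synthesizes the function
\[
x\longmapsto\frac1{2\pi}\int_{\Sph}\int_\R A(w)s(\rho)\widehat{\psi_1}(\rho)e^{i\rho\langle w,x\rangle}\,d\rho\,\dw .
\]
Polar coordinates show that it belongs to $\So(\R^d)$, and the second summand has the same form. Thus $\Rs^*\iota\psi\in\B_p^{\ex}$, with norm at most $\|\psi\|_p$. This function depends only on $\Gamma\psi$, because two Schwartz functions that differ by a polynomial are equal. As in Step 2, $T\psi=(P\Rs^*\iota\psi)_E$ is the required rule.
\end{proof}

\section{Inversion Filters and Exact Neural Representation}\label{sec:filters}

In the symmetric case, one averages $\mu$ with $\pm I\mu$. We replace the two coefficients of this average by convolution kernels.

\begin{definition}[Filter Pairs]
A \emph{filter pair} is a pair $(a,c)\in\M_0(\R)^2$ such that $a+\check a=\delta_0$ and $s\,\widehat c=\overline s\,\widehat a$ on $\R\setminus\{0\}$.
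\end{definition}

Both conditions are weak-$*$ closed, as in \eqref{eq:weak}. By the Banach--Alaoglu theorem, the infimum \eqref{eq:lambda} is therefore attained whenever it is finite.

\begin{proposition}[Selection Defined by a Filter Pair]\label{prop:filter}
Let $(a,c)\in\M_p(\R)^2$ be a filter pair. Then
\begin{equation}\label{eq:P}
P_{a,c}f_\mu=a*\mu+c*I\mu
\end{equation}
is a well-defined linear selection, induced by a linear rule. Its norm is at most $\|a\|_p+\|c\|_p$, with equality if $p=0$. It satisfies
\begin{equation}\label{eq:Phat}
s(\rho)\,\widehat{P_{a,c}f_\mu}(\rho)=\widehat a(\rho)\,G_\mu(\rho).
\end{equation}
\end{proposition}

\begin{proof}
Put $T\nu=(a*\nu_1+c*\nu_2,\ \check c*\nu_1+\check a*\nu_2)$. This operator has norm at most $\|a\|_p+\|c\|_p$. The identity $s\widehat c=\overline s\widehat a$ and its conjugate give
\[
s\,\widehat{(T\nu)_1}=\widehat a\,\Gamma\nu,\qquad\overline s\,\widehat{(T\nu)_2}=\overline{\widehat a}\,\Gamma\nu .
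\]
Since $\widehat a+\overline{\widehat a}=1$, adding these yields $\Gamma T\nu=\Gamma\nu$. Since $\{s\neq0\}$ is dense, they also show that $\Gamma\nu$ determines $T\nu$. So $T$ is a rule, and the selection it induces is \eqref{eq:P}. Formula \eqref{eq:Phat} follows from $s\widehat c=\overline s\widehat a$ as well. If $\mu$ is a unit point mass, the two terms of \eqref{eq:P} live on different fibers, which gives equality for $p=0$.
\end{proof}

For an integrable target, \eqref{eq:L1} and \eqref{eq:Phat} give a formula that does not mention $\mu$:
\begin{equation}\label{eq:closed}
\widehat{P_{a,c}f}(\rho)=C_d\,\frac{\widehat a(\rho)\,|\rho|^{d-1}}{s(\rho)}\,\widehat f(\rho w)\,\dw\qquad\text{wherever }s(\rho)\ne0 .
\end{equation}
The choice $a=\delta_0/2$ is the filter of \cite{dus}, which we call the \emph{canonical filter}. It belongs to a filter pair exactly when $u=\widehat\omega$ for a finite measure $\omega$, and then $c=\omega/2$.

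To remove the polynomial ambiguity we need information at the frequency origin.

\begin{hypothesis}[Regularity at the Origin]\label{hyp:origin}
For some integer $\alpha\ge1$, the distribution $\widehat g=(i\rho)^\alpha\widehat\sigma$ is a smooth function on $\R$, and $\widehat g(0)\ne0$.
\end{hypothesis}

The assumptions of \cite[Theorem 6.3]{dus} imply Hypotheses \ref{hyp:main} and \ref{hyp:origin}. Note also that Hypothesis \ref{hyp:origin} forces $k_\sigma\ge\alpha-1$. Indeed, if $\widehat\chi\in C_c^\infty(\R)$ and $\widehat\chi(0)=1$, then $(\sigma*\chi)^{(\alpha)}$ is a Schwartz function with nonzero integral. Hence $(\sigma*\chi)^{(\alpha-1)}$ has a nonzero limit at one end of the line, while $\sigma*\chi=O(|t|^{k_\sigma})$.

Following the theory of homogeneous function spaces \cite{bourdaud}, we say that a tempered distribution $f$ \emph{vanishes weakly at infinity} if $\langle f,\phi_R\rangle\to0$ as $R\to\infty$ for every Schwartz function $\phi$. This holds for $f\in C_0(\R^d)$ and for $f\in L^q(\R^d)$, $1\le q<\infty$.

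\begin{lemma}[Vanishing Moments Imply Exactness]\label{lem:exact}
Assume Hypothesis \ref{hyp:origin} and $p\ge k_\sigma$. Let $\mu\in\M_p(X)$ represent a distribution $f$ that vanishes weakly at infinity. If
\begin{equation}\label{eq:moments}
\int_XA(w)\,b^j\,d\mu(w,b)=0\qquad\text{for all }A\in C(\Sph),\ 0\le j<\alpha,
\end{equation}
then $\Rs^*\mu=f$.
\end{lemma}

\begin{proof}
Let $\widehat\phi\in C_c^\infty(\R^d)$ be supported in a ball $\{|\xi|\le N\}$, and put $H_R=\Rs\phi_R$ for $R\ge1$. Choose a Schwartz function $g_0$ with $\widehat{g_0}=\widehat g$ on $[-N,N]$. Then
\[
(-1)^\alpha\partial_b^\alpha H_R(w,b)=\frac1{2\pi}\int\widehat g(\rho)e^{-i\rho b}\widehat\phi(-R\rho w)\,d\rho=\int g_0(\langle w,x\rangle-b)\phi_R(x)\,dx .
\]
The first expression is $O(1/R)$ and the second is bounded in $L^1(db)$, uniformly in $w$ and $R$. By Taylor's formula,
\[
\Big|H_R(w,b)-\sum_{j<\alpha}\partial_b^jH_R(w,0)\frac{b^j}{j!}\Big|\le C\,|b|^{\alpha-1}\min\Big(1,\frac{|b|}R\Big).
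\]
The Taylor polynomial has $\mu$-integral zero by \eqref{eq:moments}. Since $p\ge\alpha-1$, dominated convergence gives $\langle\Rs^*\mu,\phi_R\rangle=\int H_R\,d\mu\to0$.

The polynomial $\Pi=\Rs^*\mu-f$ thus satisfies $\int\Pi(Rx)\phi(x)\,dx\to0$ for all such $\phi$. If $\Pi$ were nonzero, we could choose $\phi$ to pair nontrivially with its leading homogeneous part, a contradiction.
\end{proof}

\begin{proposition}[Exact Reconstruction]\label{prop:exact}
Assume Hypothesis \ref{hyp:origin} and $p\ge k_\sigma$, and let $(a,c)\in\M_p(\R)^2$ be a filter pair. If $f$ vanishes weakly at infinity and has a representing measure in $\M_p(X)$, then $\Rs^*P_{a,c}f=f$.
\end{proposition}

\begin{proof}
Let $\mu\in\M_p(X)$ represent $f$, and let $A\in C^\infty(\Sph)$. The function
\[
\Theta(\rho)=\widehat g(\rho)\langle\widehat\mu(\rho),A\rangle+(-1)^\alpha\,\overline{\widehat g(\rho)}\,\langle\widehat{I\mu}(\rho),A\rangle
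\]
is of class $C^{\alpha-1}$ on $\R$ and equals $(i\rho)^\alpha\langle G_\mu(\rho),A\rangle$ for $\rho\ne0$. Take $\phi$ as in \eqref{eq:separated}, with $\psi\ge0$ not identically zero. By \eqref{eq:pairing},
\[
2\pi\langle f,\phi_R\rangle=R^{\alpha-1}\int_0^\infty(i\rho)^{-\alpha}\,\Theta(\rho/R)\,\psi(\rho)\,d\rho .
\]
If the first nonzero Taylor coefficient of $\Theta$ at $0$ had index $j\le\alpha-1$, the right side would be asymptotic to a nonzero multiple of $R^{\alpha-1-j}$. But the left side tends to $0$. Hence $\Theta(\rho)=o(|\rho|^{\alpha-1})$.

By \eqref{eq:Phat}, $\widehat g\,\langle\widehat{P_{a,c}f},A\rangle=\widehat a\,\Theta$. Since $\widehat g(0)\neq0$, the $C^{\alpha-1}$ function $\langle\widehat{P_{a,c}f},A\rangle$ is also $o(|\rho|^{\alpha-1})$. This is \eqref{eq:moments} for the measure $P_{a,c}f$ and smooth $A$. Continuous $A$ follow by density, and Lemma \ref{lem:exact} applies.
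\end{proof}

\section{Sharp Lower Bound and the Optimal Linear Operator}\label{sec:main}

We now extract a filter pair from an arbitrary bounded linear rule. The weight is nearly constant on bounded windows far from the origin, so it disappears when we average over translations.

\begin{proposition}[Extraction of a Filter Pair]\label{prop:lower}
Let $p\ge0$, and let $T$ be a linear rule on $\So(\R)^2$ with $\|T\psi\|_p\le L\|\psi\|_p$. Then there is a filter pair with $\|a\|_0+\|c\|_0\le L$.
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1: Averaging over translations.}
For $\psi\in\So(\R)^2$ put $\nu^t=\tau_{-t}T\tau_t\psi$. Since $\Gamma\tau_t\nu=e^{-i\rho t}\Gamma\nu$, we have $\Gamma\nu^t=\Gamma\psi$, and $\nu^t=0$ whenever $\Gamma\psi=0$. For a pair $\zeta$ of real Schwartz functions,
\[
|\langle\nu^t,\zeta\rangle|\le L\,\frac{\|\tau_t\psi\|_p}{W_p(t)}\;\max_{i=1,2}\,\sup_b\frac{W_p(t)}{W_p(b+t)}|\zeta_i(b)| .
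\]
The ratio $W_p(b+t)/W_p(t)$ lies between $1/W_p(b)$ and $W_p(b)$, and it tends to $1$ locally uniformly in $b$ as $|t|\to\infty$. The right side is therefore bounded in $t$ and tends to $L\|\psi\|_0\max_i\|\zeta_i\|_\infty$.

Let $\mathfrak m$ be an invariant mean on $\R$. It gives mass zero to bounded sets, since these have infinitely many disjoint translates. Consequently
\[
\langle T'\psi,\zeta\rangle=\mathfrak m_t\langle\nu^t,\zeta\rangle
\]
defines $T'\psi\in\V_0$ with $\|T'\psi\|_0\le L\|\psi\|_0$. The map $T'$ is linear, it is a rule by \eqref{eq:weak}, and it commutes with translations by invariance of $\mathfrak m$.

\medskip\noindent\textbf{Step 2: The multiplier matrix.}
Apply Lemma \ref{lem:multiplier} to each input coordinate of $T'$. We obtain finite real measures $m_{ij}$ with
\[
(T'\psi)_i=m_{i1}*\psi_1+m_{i2}*\psi_2,\qquad\|m_{1j}\|_0+\|m_{2j}\|_0\le L\quad(j=1,2).
\]
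Let $\chi\in\So(\R)$ be arbitrary. We use $\Gamma T'\psi=\Gamma\psi$ for $\psi=(\chi,0)$. We also use $T'\psi=0$ for the pair with $\widehat\psi=(\overline s\widehat\chi,-s\widehat\chi)$, which belongs to $\So(\R)^2$ and has $\Gamma\psi=0$. This gives, on $\R\setminus\{0\}$,
\begin{equation}\label{eq:matrix}
s\,\widehat m_{11}+\overline s\,\widehat m_{21}=s,\qquad s\,\widehat m_{12}=\overline s\,\widehat m_{11},\qquad\overline s\,\widehat m_{21}=s\,\widehat m_{22}.
\end{equation}
The first and third identities yield $s(\widehat m_{11}+\widehat m_{22})=s$. Since $\{s\ne0\}$ is dense, $m_{11}+m_{22}=\delta_0$.

\medskip\noindent\textbf{Step 3: Symmetrization.}
Put $a=\frac12(m_{11}+\check m_{22})$ and $c=\frac12(m_{12}+\check m_{21})$. Then $a+\check a=\delta_0$. Adding the second identity of \eqref{eq:matrix} to the conjugate of the third gives $s\widehat c=\overline s\widehat a$. Finally, $\|a\|_0+\|c\|_0\le\frac12\sum_{i,j}\|m_{ij}\|_0\le L$.
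\end{proof}

\begin{theorem}[The Optimal Linear Operator without Parity]\label{th:main}
Let $\sigma$ satisfy Hypothesis \ref{hyp:main}, and let $d\ge1$ and $p\ge0$.
\begin{enumerate}
\item \textbf{Existence:} The constant $\Lambda_p(\sigma)=\Lambda_p(\sigma,d)$ is independent of $d$. If it is finite, it is the norm of a linear selection.
\item \textbf{Value:} We have $\lambda_0(\sigma)\le\Lambda_p(\sigma)\le\lambda_p(\sigma)$. In particular,
\[
\Lambda_0(\sigma)=\lambda_0(\sigma).
\]
A Lipschitz selection on $\B_0$ exists if and only if a filter pair exists, and then $P_{a,c}$ is optimal for every minimizing pair $(a,c)$.
\item \textbf{Exact representation:} If $p\ge k_\sigma$, then $\Lambda_p^{\ex}(\sigma,d)\ge\lambda_0(\sigma)$. If Hypothesis \ref{hyp:origin} also holds, then $\Lambda_p^{\ex}(\sigma,d)\le\lambda_p(\sigma)$. More precisely, when $\lambda_p(\sigma)<\infty$, the linear operator $P=P_{a,c}$ of a minimizing pair satisfies, for all $f\in\B_p^{\ex}$,
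\begin{equation}\label{eq:chain}
\Rs^*Pf=f,\qquad\|f\|_{\B_p^{\ex}}\le\|Pf\|_p\le\lambda_p(\sigma)\,\|f\|_{\B_p}\le\lambda_p(\sigma)\,\|f\|_{\B_p^{\ex}} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:linear} and parts 1 and 2 of Proposition \ref{prop:fiber}, $\Lambda_p(\sigma,d)$ is the infimum of the norms of linear rules on $\V_p$. This quantity does not involve $d$. By \eqref{eq:weak} and the theorems of Banach--Alaoglu and Tychonoff, the linear rules of norm at most $L$ form a compact set for pointwise weak-$*$ convergence. A finite infimum is therefore attained, which proves part 1.

Restricting a linear rule to $\So(\R)^2$ and applying Proposition \ref{prop:lower} gives $\lambda_0\le\Lambda_p$. Proposition \ref{prop:filter} gives $\Lambda_p\le\lambda_p$. This proves part 2.

The lower bound in part 3 follows from part 3 of Proposition \ref{prop:fiber}, Lemma \ref{lem:linear} and Proposition \ref{prop:lower}. The identity in \eqref{eq:chain} is Proposition \ref{prop:exact}. By part 1 of Proposition \ref{prop:fiber}, $Pf$ is admissible in the definition of $\|f\|_{\B_p^{\ex}}$, which gives the first inequality. The second is Proposition \ref{prop:filter}, and the third follows from the definitions.
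\end{proof}

\begin{remark}[The Symmetric Case]
If $\widehat g$ is even, then $\overline s=(-1)^\alpha s$, and $(\delta_0/2,(-1)^\alpha\delta_0/2)$ is a filter pair of cost $1$. All the inequalities in \eqref{eq:chain} become equalities. This recovers \cite[Theorem 6.3]{dus}, with $p\ge k_\sigma$ in place of $p\ge k_\sigma+\alpha+2$.
\end{remark}

\begin{remark}[Sharpness for Every Weight]
Suppose that $u=\widehat\omega$ with $\omega\in\M_p(\R)$. The filter pairs are then the pairs $(a,\omega*a)$ with $a+\check a=\delta_0$. Restricting a minimizing $a$ to a long symmetric interval gives a pair in $\M_p(\R)^2$ whose unweighted cost is arbitrarily close to $\lambda_0(\sigma)$. Its image under $b\mapsto b/R$ is a filter pair for $\sigma(R\,\cdot)$, and the weighted cost of this image tends to the unweighted cost as $R\to\infty$. Since $\lambda_0$ is invariant under dilations, $\Lambda_p(\sigma(R\,\cdot))\to\lambda_0(\sigma)$.
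\end{remark}

\section{Evaluation of the Optimal Constant}\label{sec:examples}

\subsection{The Exponential Linear Units}

For $\gamma>0$, let $\sigma_\gamma(t)=t$ for $t\ge0$ and $\sigma_\gamma(t)=\gamma(e^t-1)$ for $t<0$. The usual ELU is $\sigma_1$, and SELU is a multiple of $\sigma_\gamma$ with $\gamma\approx1.6733$. With $k_\sigma=1$, $\alpha=2$, $z=i\rho$ and $\beta=1-\gamma$, we have
\begin{equation}\label{eq:eluphase}
\widehat g=\frac{1-\beta z}{1-z},\qquad u=\frac{(1+\beta z)(1-z)}{(1-\beta z)(1+z)} .
\end{equation}
Both hypotheses hold, and partial fractions show that $u=\widehat\omega$ for a measure $\omega$ with exponential tails. Hence $\lambda_p(\sigma_\gamma)<\infty$ for all $p$, and \eqref{eq:chain} holds for all $p\ge1$. We compute $\lambda_0$ by duality.

\begin{lemma}[Optimality Certificate]\label{lem:certificate}
Let $u=\widehat\omega$ with $\omega\in\M_0(\R)$. Let $\psi:\R\to[-1,1]$ be Borel with $\int\psi\,d\omega=\|\omega\|_0$, and put
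\[
\Delta(x)=\frac12\int\big(\psi(t+x)-\psi(t-x)\big)\,d\omega(t).
\]
If $|\Delta(x)|\le1$ for all $x>0$, then $\lambda_0(\sigma)=\frac12(1+\|\omega\|_0)$, and the canonical filter is optimal.
\end{lemma}

\begin{proof}
Every filter pair has the form $a=\delta_0/2+h$, $c=\omega*a$, with $h$ odd. An odd measure has no atom at $0$, so $\|a\|_0=\frac12+\|h\|_0$. Also,
\[
\|c\|_0\ge\int\psi\,dc=\tfrac12\|\omega\|_0+\int\Delta\,dh\ge\tfrac12\|\omega\|_0-\|h\|_0 .
\]
The cost is thus at least $\frac12(1+\|\omega\|_0)$, with equality for $h=0$.
\end{proof}

\begin{theorem}[Exact Constants for the ELU Family]\label{th:elu}
In every dimension,
\[
\Lambda_0(\sigma_\gamma)=
\begin{cases}
\dfrac{2+\gamma}{2-\gamma}&\text{if }0<\gamma<1,\\[8pt]
2&\text{if }\gamma=1,\\[4pt]
1+2\gamma\,(\gamma-1)^{\frac{\gamma-1}{2-\gamma}}&\text{if }\gamma>1,
\end{cases}
\]
where the last expression is read as its limit $1+4/e$ at $\gamma=2$. The canonical filter attains these values.
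\end{theorem}

\begin{proof}
By Theorem \ref{th:main}, it suffices to verify the condition of Lemma \ref{lem:certificate} and to compute $\|\omega\|_0$. For $\gamma\ne1,2$, formula \eqref{eq:eluphase} reads
\[
u=1+K\Big(\frac1{1+z}-\frac1{1-\beta z}\Big),\qquad K=\frac{2\gamma}{2-\gamma}.
\]

\noindent\textbf{Case 1: $\gamma=1$.}
Here $\omega=-\delta_0+2e^{-t}\mathbf 1_{t>0}$, so $\|\omega\|_0=3$. Take $\psi(0)=-1$ and $\psi=1$ elsewhere. Then $\Delta=0$.

\medskip\noindent\textbf{Case 2: $0<\gamma<1$.}
Now $0<\beta<1$, $0<K<2$, and
\[
\omega=\delta_0+Ke^{-t}\mathbf 1_{t>0}-K\beta^{-1}e^{t/\beta}\mathbf 1_{t<0},\qquad\|\omega\|_0=1+2K .
\]
Take $\psi=1$ on $[0,\infty)$ and $\psi=-1$ elsewhere. For $x>0$,
\[
\Delta(x)=\omega([-x,x))=1-K(e^{-x}-e^{-x/\beta})\in[-1,1].
\]
The constant is $1+K$, as claimed.

\medskip\noindent\textbf{Case 3: $1<\gamma<2$.}
Put $q=\gamma-1\in(0,1)$ and $Q(t)=K(e^{-t}-e^{-t/q})$, so that $\omega=\delta_0-Q'(t)\mathbf 1_{t>0}$. Let $t_0=q\log(1/q)/(1-q)$, which solves $e^{-t_0/q}=qe^{-t_0}$. The function $Q$ vanishes at $0$, is increasing and concave on $[0,t_0]$, and then decreases to $0$. Its maximum is
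\[
M=Q(t_0)=2\gamma e^{-t_0}=2\gamma\,q^{q/(1-q)},
\]
and $\|\omega\|_0=1+2M$. Since $t_0\ge q\ge\log\gamma$, we have $M\le2$. Take $\psi=1-2\cdot\mathbf 1_{(0,t_0)}$. Then $\Delta(x)=\omega((x,x+t_0))-\omega((-x,t_0-x))$, that is,
\[
\Delta(x)=
\begin{cases}
Q(x)+Q(t_0-x)-Q(t_0+x)-1&\text{if }0<x<t_0,\\
Q(x)-Q(t_0+x)&\text{if }x\ge t_0 .
\end{cases}
\]
The function $e^tQ(t)$ is increasing. For $x\ge t_0$ this gives
\[
0\le\Delta(x)\le(1-e^{-t_0})M=2\gamma e^{-t_0}(1-e^{-t_0})\le\gamma/2\le1 .
\]
For $0<x<t_0$, concavity gives $Q(x)+Q(t_0-x)\ge M\ge Q(t_0+x)$, so $\Delta(x)\ge-1$. In the other direction,
\[
Q(t_0+x)-Q(t_0-x)=2Ke^{-t_0}\big(q\sinh(x/q)-\sinh x\big)\ge0,
\]
so $\Delta(x)\le M-1\le1$. The constant is $1+M$.

\medskip\noindent\textbf{Case 4: $\gamma\ge2$.}
For $\gamma=2$, the measure $\omega$ has the form of Case 3 with $Q(t)=4te^{-t}$, $t_0=1$ and $M=4/e$. These are the limits of the previous quantities as $q\to1$, and the inequalities pass to the limit. For $\gamma>2$, the substitution $\rho\mapsto\rho/q$ in \eqref{eq:eluphase} replaces $q=\gamma-1$ by $1/q$. Both $\lambda_0$ and the expression $(1+q)q^{q/(1-q)}$ are unchanged by this substitution, so Case 3 applies.
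\end{proof}

For SELU the formula gives approximately $2.48$. The canonical filter is not optimal for every activation, as the next example shows.

\begin{remark}[The Canonical Filter Can Be Arbitrarily Far from Optimal]
The construction follows the pattern of the Wiener--Pitt phenomenon. Let $t_1,\dots,t_n>0$ be rationally independent, and let $\sigma$ be the convolution of ReLU with
\[
g=\delta_0+\frac1{2n}\sum_{j=1}^n(\delta_{t_j}-\delta_{-t_j}).
\]
Then $(g/2,\check g/2)$ is a filter pair, so $\Lambda_0(\sigma)\le2$. On the other hand, $u=2/\widehat g-1$ and
\[
\frac1{\widehat g(\rho)}=\int_0^\infty e^{-y}\prod_{j=1}^ne^{i(y/n)\sin(t_j\rho)}\,dy .
\]
This is the restriction of a smooth function on the $n$-torus, so it is the transform of a finite discrete measure. The Fourier coefficient of index $k\in\mathbb Z^n$ is $\int_0^\infty e^{-y}\prod_jJ_{k_j}(y/n)\,dy$, where $J_k$ are the Bessel functions. Fix $r\ge0$. There are $2^r\binom nr$ indices with $r$ entries equal to $\pm1$ and the others zero. By dominated convergence, using $|J_0|\le1$ and $|J_1(x)|\le|x|/2$, each such coefficient has modulus $(1+o(1))\,r!/(2n)^r$ as $n\to\infty$. Every $r$ thus contributes mass $1+o(1)$. By Proposition \ref{prop:filter}, the norm of the canonical selection on $\B_0$ tends to infinity with $n$.
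\end{remark}

\subsection{Activations without a Bounded Selection}

\begin{proposition}[High-Frequency Obstruction]\label{prop:obstruction}
Suppose that $s(\rho)\ne0$ for large $\rho$, and that $e^{it\rho}u(\rho)\to\zeta$ as $\rho\to+\infty$ for some $t\in\R$ and some non-real number $\zeta$. Then $\lambda_0(\sigma)=\infty$.
\end{proposition}

\begin{proof}
By dominated convergence, every finite measure $m$ satisfies Wiener's formula $m(\{t\})=\lim_{N\to\infty}N^{-1}\int_0^Ne^{it\rho}\widehat m(\rho)\,d\rho$. For a filter pair we have $\widehat c=u\,\widehat a$ at high frequencies and $a(\{0\})=1/2$. Hence $c(\{t\})=\zeta/2$, which is impossible for a real measure.
\end{proof}

\begin{corollary}[Mish and Fractional Activations]\label{cor:mish}
For each of the following activations and every $d\ge1$, there is no Lipschitz selection for any $p\ge0$, and no Lipschitz exact selection for any $p\ge k_\sigma$:
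\begin{enumerate}
\item $\sigma(t)=\max(0,t)^\kappa$, with $\kappa>0$ not an integer;
\item $\sigma(t)=\int_0^{\max(0,t)}y^{-1/2}e^{-y}\,dy$;
\item the Mish activation $\sigma(t)=t\tanh\log(1+e^t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Proposition \ref{prop:obstruction} and Theorem \ref{th:main}. In the first case $s$ is a positive multiple of $(i\rho)^{-\kappa-1}$, so $u=e^{i\pi(\kappa+1)}$ for $\rho>0$. In the second case $\alpha=1$ and $\widehat g=\sqrt\pi\,(1+i\rho)^{-1/2}$, so $u\to-i$. This activation satisfies all the assumptions of \cite[Theorem 6.3]{dus} except parity.

For Mish, write $\sigma(t)=t-2t/(1+(1+e^t)^2)$. The function $g=\sigma''$ is meromorphic, has no real poles, and decays exponentially as $\operatorname{Re}t\to\pm\infty$, uniformly in horizontal strips. Thus $\widehat g$ is real analytic with $\widehat g(0)=1$, and both hypotheses hold. The poles of $\sigma$ solve $e^t=-1\pm i$. The only one with $-\pi\le\operatorname{Im}t\le0$ is the simple pole
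\[
t_*=\tfrac12\log2-\tfrac{3\pi i}4,\qquad\text{with residue }r_*=\tfrac{1+i}2\,t_* .
\]
Shifting the contour of the Fourier integral to $\operatorname{Im}t=-\pi$ gives
\[
\widehat g(\rho)=-2\pi i\,(i\rho)^2\,r_*\,e^{-i\rho t_*}+O(e^{-\pi\rho})\qquad(\rho\to+\infty).
\]
Hence $e^{-i\rho\log2}u(\rho)\to-\overline{r_*}/r_*$. The real and imaginary parts of $2r_*$ are $\frac12\log2\pm\frac{3\pi}4$. Both are nonzero, so the limit is not real.
\end{proof}

\subsection{The ELU with Polynomial Weights}

For $\sigma_1$, the canonical filter pair has weighted cost $1+\int_0^\infty e^{-t}W_p(t)\,dt$. This is $327$ for $p=5$, the smallest exponent allowed in \cite[Definition 6.1]{dus}, and it grows factorially with $p$. A rule adapted to the weight does much better for large $p$.

\begin{theorem}[Weighted Constant of the ELU]\label{th:eluweighted}
There is an absolute constant $C$ such that, for all $p\ge2$,
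\[
2\le\Lambda_p(\sigma_1)\le2+\frac Cp,\qquad\text{and}\qquad2\le\Lambda_p^{\ex}(\sigma_1,d)\le2+\frac Cp\quad\text{for }d\ge2 .
\]
The upper bounds are achieved by linear maps.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorems \ref{th:main} and \ref{th:elu}. Write $W=W_p$ and let $D$ denote differentiation. For $\nu\in\V_p$ put $m=\nu_1+\nu_2$, $n=\nu_1-\nu_2$, and
\[
F_\nu=(1+D)\nu_1+(1-D)\nu_2=m+Dn .
\]
By \eqref{eq:eluphase},
\begin{equation}\label{eq:F}
\widehat{F_\nu}(\rho)=-\rho^2(1+\rho^2)\,\Gamma\nu(\rho).
\end{equation}
A rule is therefore a map that preserves $F_\nu$ and depends only on $F_\nu$. We construct a linear rule whose values are also annihilated by the two functionals $\ell_j(\nu)=\int t^j\,dm(t)$, $j=1,2$.

The operators of Steps 1 and 2 are superpositions of their values on the atoms $(\delta_x,0)$ and $(0,\delta_x)$. It suffices to estimate them on these atoms, which have norm $W(x)$ and satisfy $F=\delta_x\pm D\delta_x$.

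\medskip\noindent\textbf{Step 1: Pairs supported in $[-p/2,p/2]$.}
Put $m'=\langle F_\nu,1\rangle\delta_0$, let $n'$ be the compactly supported primitive of $F_\nu-m'$, and set $T_0\nu=\frac12(m'+n',m'-n')$. This is a linear rule with $\ell_1T_0=\ell_2T_0=0$. For an atom at $x$ we have $m'=\delta_0$, and $|n'|$ is the sum of $\delta_x$ and Lebesgue measure between $0$ and $x$. Since $W\le W'$ on $(0,p-1)$ and $p/2\le p-1$, the image has norm at most
\[
1+W(x)+\int_0^{|x|}W(t)\,dt\le2W(x).
\]
Thus $\|T_0\|\le2$.

\medskip\noindent\textbf{Step 2: Pairs supported in $[p/4,\infty)$.}
Let $r(t)=e^{-t}\mathbf 1_{t>0}$, so that $(1+D)r=(1-D)\check r=\delta_0$. For $x>0$ put $r_x=\tau_xr$ and $l_x=\mathbf 1_{(0,\infty)}\tau_x\check r$, with norms
\[
N_+(x)=\int_x^\infty e^{x-t}W(t)\,dt,\qquad N_-(x)=\int_0^xe^{t-x}W(t)\,dt .
\]
Set $\eta=N_-/(N_-+N_+)$ and $\theta=1-\eta$. From $N_-'=W-N_-$ and $N_+'=N_+-W$ we obtain
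\begin{equation}\label{eq:eta}
(N_-+N_+)\,\eta'=W-2\eta N_+=W-2\theta N_- .
\end{equation}
The weight is log-concave on $(0,\infty)$, so $W(t)\le W(x)e^{\kappa(t-x)}$ there, with $\kappa=p/(1+x)$. It follows that $W/N_-\ge1+\kappa$ and $W/N_+\ge1-\kappa$, the latter being trivial for $\kappa\ge1$. Adding these inequalities gives $W\ge2N_-N_+/(N_-+N_+)$, so $\eta'\ge0$. Since $N_+\ge W$, we also have $\eta'\le1$.

Define
\[
S\nu=\Big(r*(\eta F_\nu),\ \mathbf 1_{(0,\infty)}\big(\check r*(\theta F_\nu)\big)\Big)+\tfrac12\langle F_\nu,\theta e^{-t}\rangle\,(\delta_0,\delta_0).
\]
To the left of $p/4$, the convolution $\check r*(\theta F_\nu)$ is the constant $\langle F_\nu,\theta e^{-t}\rangle$ times the exponential function. The last term therefore compensates for the truncation, and $F_{S\nu}=\eta F_\nu+\theta F_\nu=F_\nu$. So $S$ is a linear rule. On the two atoms at $x$, the first term of $S\nu$ equals, respectively,
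\[
\big(\eta\delta_x-\eta'r_x,\ -\theta\delta_x+(2\theta+\eta')l_x\big),\qquad\big(-\eta\delta_x+(2\eta+\eta')r_x,\ \theta\delta_x-\eta'l_x\big),
\]
with all coefficients evaluated at $x$. By \eqref{eq:eta} and $\eta'\ge0$, both pairs have norm exactly $2W(x)$. The last term of $S\nu$ has norm at most $3$. These formulas also give $|\ell_j(S\nu)|\le C(1+x)^2$ on the two atoms, with $C$ absolute.

For $k\in C_c^\infty(-1,1)$, the pair $\frac12(k-k',-k-k')$ has $F=0$, $\ell_1=\int k$ and $\ell_2=2\int tk$. Fix two such pairs $\xi_1,\xi_2$, independent of $p$, with $\ell_i(\xi_j)=\delta_{ij}$. Their norms are at most $C2^p$. The rule
\[
T_+\nu=S\nu-\ell_1(S\nu)\,\xi_1-\ell_2(S\nu)\,\xi_2
\]
satisfies $\ell_1T_+=\ell_2T_+=0$ and
\[
\|T_+\|\le2+C\,2^p(1+p/4)^{2-p}\le2+C'/p .
\]
The isometry $(\nu_1,\nu_2)\mapsto(\check\nu_2,\check\nu_1)$ reflects $F_\nu$ and $m$. Conjugating $T_+$ by it gives a rule $T_-$ with the same properties for pairs supported in $(-\infty,-p/4]$.

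\medskip\noindent\textbf{Step 3: Gluing.}
Choose a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $[-p/4,p/4]$, vanishes outside $[-p/2,p/2]$, and satisfies $|\chi_0'|\le5/p$. Put $\chi_\pm=(1-\chi_0)\mathbf 1_{\pm t>0}$ and
\[
\nu^{(i)}=\chi_i\nu-\tfrac12\chi_i'\,(n,n),\qquad i\in\{-,0,+\}.
\]
Then $F_{\nu^{(i)}}=\chi_iF_\nu$ and $\sum_i\|\nu^{(i)}\|_p\le(1+10/p)\|\nu\|_p$. Hence $T\nu=\sum_iT_i\nu^{(i)}$ is a linear rule on $\V_p$ with $\ell_1T=\ell_2T=0$ and $\|T\|\le2+C/p$. Proposition \ref{prop:fiber} gives a linear selection $P$ with the same bound.

\medskip\noindent\textbf{Step 4: Exactness.}
Let $d\ge2$, $f\in\B_p^{\ex}$ and $B\subset E$, and put $\nu=(Pf)_B$. By \eqref{eq:L1}, \eqref{eq:GB} and \eqref{eq:F},
\[
\widehat m(\rho)+i\rho\,\widehat n(\rho)=O(|\rho|^3)\qquad(\rho\to0).
\]
Both $\widehat m$ and $\widehat n$ are of class $C^2$, and $\widehat m'(0)=\widehat m''(0)=0$ because $\ell_1(\nu)=\ell_2(\nu)=0$. It follows that $\widehat m(0)=\widehat n(0)=\widehat n'(0)=0$. Thus the moments of orders $0$ and $1$ of $\nu_1$ and $\nu_2$ vanish. Since $B$ is arbitrary, $Pf$ satisfies \eqref{eq:moments} with $\alpha=2$. Lemma \ref{lem:exact} gives $\Rs^*Pf=f$, and $\|Pf\|_p\le\|T\|\,\|f\|_{\B_p}\le\|T\|\,\|f\|_{\B_p^{\ex}}$.
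\end{proof}

\appendix
\section{Standard Tools from Functional Analysis}\label{sec:appendix}

We quote the first result and include short proofs of the other two.

\begin{theorem}[Invariant Means {\cite[Theorem 17.5]{hewitt}}]\label{th:mean}
For every abelian group $G$ there is a positive linear functional $\mathfrak m$ on the bounded functions on $G$ that is invariant under translations and satisfies $\mathfrak m(1)=1$.
\end{theorem}

The weak-$*$ mean of a bounded family $(y_\xi)_{\xi\in G}$ in a dual Banach space is the functional $\zeta\mapsto\mathfrak m_\xi\langle y_\xi,\zeta\rangle$ on the predual. Its norm is at most $\sup_\xi\|y_\xi\|$.

\begin{lemma}[Measure-Valued Measures]\label{lem:vector}
Let $\mathbf m$ be a countably additive $\M_p(\R)$-valued Borel measure on $\Sph$ of finite total variation $v$. There is a unique $\mu\in\M_p(X)$ with $\mu(B\times\cdot)=\mathbf m(B)$ for all Borel sets $B$, and $\|\mu\|_p\le v$.
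\end{lemma}

\begin{proof}
Multiplying by $W_p$ reduces the claim to $p=0$. For a simple $C_0(\R)$-valued function $\sum_i\mathbf 1_{B_i}\zeta_i$ with disjoint $B_i$, the sum $\sum_i\langle\mathbf m(B_i),\zeta_i\rangle$ is bounded by $v\max_i\|\zeta_i\|_\infty$. By uniform approximation, we obtain a functional of norm at most $v$ on $C(\Sph;C_0(\R))=C_0(X)$, and hence a measure $\mu$. For fixed $\zeta\in C_0(\R)$, the scalar measures $B\mapsto\langle\mathbf m(B),\zeta\rangle$ and $B\mapsto\int_{B\times\R}\zeta\,d\mu$ agree on continuous functions, so they are equal. Uniqueness holds because rectangles determine a finite measure.
\end{proof}

The last lemma is the version of Wendel's multiplier theorem \cite{wendel} for functions of mean zero.

\begin{lemma}[Multipliers on Functions of Mean Zero]\label{lem:multiplier}
Let $S:\So(\R)\to\V_0$ be linear, commute with translations, and satisfy $\|S\psi\|_0\le L\|\psi\|_0$. Then $S\psi=m*\psi$ for some $m\in\V_0$ with $\|m\|_0\le L$.
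\end{lemma}

\begin{proof}
The space $\So(\R)$ is dense in $Y=\{\psi\in L^1(\R):\int\psi=0\}$, so $S$ extends to $Y$. For $\varphi\in L^1$ and $\psi\in Y$, the convolution $\varphi*\psi=\int\varphi(t)\tau_t\psi\,dt$ is a Bochner integral in $Y$. Hence $S(\varphi*\psi)=\varphi*S\psi$.

Fix a probability density $\varphi$ and put $e_n=\varphi_{1/n}-\varphi_n\in Y$. Then $\|e_n\|_0\le2$, and $e_n*\psi\to\psi$ in $L^1$ for every $\psi\in Y$. Along a subsequence, $Se_n$ converges weak-$*$ to some $m\in\V_0$. Passing to the limit in $S(\psi*e_n)=\psi*Se_n$ gives $S\psi=m*\psi$.

To obtain the sharp bound, take $\psi=\varphi_\varepsilon-\tau_t\varphi_\varepsilon$. Then $\|m*\varphi_\varepsilon-\tau_t(m*\varphi_\varepsilon)\|_0\le2L$. As $t\to\infty$, the left side tends to $2\|m*\varphi_\varepsilon\|_0$. Letting $\varepsilon\to0$ and using weak-$*$ lower semicontinuity gives $\|m\|_0\le L$.
\end{proof}

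\end{document}
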